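\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,cite,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}[1]{\bm{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\pw}[2]{\lceil\bs{#1}\rfloor^{#2}}
\newcommand{\sat}{\operatorname{sat}}
\begin{document}
\title{A Short Proof of Prescribed-Time Convergence for Generalized
Multivariable Super-Twisting Control under a Saturation-Coefficient Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Manipulators with limited torque are often required to reach a given tracking
accuracy by a given time. For Euler--Lagrange (EL) plants with bounded
disturbances, Kashyap and Keshavan proposed an adaptive multivariable
super-twisting controller that brings the sliding variable below a prescribed
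bound in a prescribed time. Their analysis takes the saturation coefficient to
be bounded away from zero, and uses a Kronecker-product Lyapunov function in
coordinates that are singular on the sliding surface. This study proves their
theorem, under the same standing bound, from the ordinary energy of the
super-twisting loop and Gr\"onwall's inequality. The proof needs neither their
inequality between the gains nor their feasibility condition, and it also
shows that solutions exist for all time. The bound on the saturation
coefficient is required only on bounded time intervals, and in that form it is
also necessary. A scalar example shows that the feasibility condition cannot
replace it.
\end{abstract}

\noindent\textbf{Keywords:} Euler--Lagrange systems, actuator saturation,
barrier function, prescribed-time convergence, super-twisting control

\section{INTRODUCTION}
\label{introduction}
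A manipulator that picks up or drops a load experiences a disturbance that is
bounded but not differentiable, and must reject it with bounded torque. The
classical super-twisting algorithm (STA)~\cite{Levant} and its adaptive
versions~\cite{Edwards,Obeid} ask for a bound on the disturbance derivative.
Kashyap and Keshavan~\cite{KK} avoid this requirement for multivariable
Euler--Lagrange (EL) plants. Their controller combines a fractional-power
integral term~\cite{Mei}, a saturation coefficient~\cite{Shao}, and a gain
driven by a barrier on a shrinking envelope. Their main
result~\cite[Theorem~3.1]{KK} is that the sliding variable is smaller than a
chosen $\varepsilon$ once a chosen time $t_c$ has elapsed since the envelope
was last started. It rests on a positive lower bound $r$ for the saturation
coefficient, which is introduced with the saturation model and is not repeated
in the theorem.

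\begin{table}[ht]
\centering
\caption{Qualitative comparison of the two proofs. Here $\bs s$ is the sliding
variable, $\sigma$ the adaptive gain, and $\bs z$ the integral term.}
\label{tab:comparison}
\begin{tabular}{|l|c|c|}
\hline
 & Proof in \cite{KK} & This study\\
\hline\hline
Coordinates & $(\lceil\sigma\bs s\rfloor^{\alpha},-\bs z)$
 & $(\sigma\bs s,\bs z)$\\ \hline
Equations singular at $\bs s=\bs 0$ & Yes & No\\ \hline
Matrix Lyapunov equation & Yes & No\\ \hline
Gain condition & $\gamma_{10}>\beta\sqrt{\gamma_{20}/\alpha}$, $\gamma_{20}>0$
 & $\gamma_{10},\gamma_{20}>0$\\ \hline
Feasibility condition & Assumed & Not assumed\\ \hline
Lower bound $r$ & For all time & On bounded intervals\\ \hline
Existence for all time & Implicit & Proved\\ \hline
\end{tabular}
\end{table}

The only earlier proof that we know is the one in~\cite{KK}, and
Table~\ref{tab:comparison} compares it with ours. It uses a quadratic form of
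the kind introduced by Moreno and Osorio~\cite{Moreno}. We use instead the
fractional-power analogue of the energy $k_2|x_1|+x_2^2/2$, the classical weak
Lyapunov function of the STA~\cite{Orlov,Moreno}. Scaling the sliding variable
by the gain is also known~\cite{Obeid,KK}, as is the use of an extra feedback
term to offset the variation of the gain~\cite{Edwards}. The continuation
argument follows the usual pattern of funnel control~\cite{IRS,BIR}. What is
added here is one further term in the energy, the product of the gain and the
margin to the barrier, which cancels the singular denominator of the
adaptation law. The contributions are as follows.

\begin{enumerate}
\item \emph{A short proof of the convergence theorem.} Under the lower bound
on the saturation coefficient used in~\cite{KK}, one scalar differential
inequality gives existence for all time and convergence to the bound
$\varepsilon$ within $t_c$, for all positive gains. No lemma of~\cite{KK} is
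used.

\item \emph{The exact role of the lower bound.} Even without that bound, a
solution stays inside the envelope for as long as it exists. It exists for all
time if and only if the bound holds on bounded time intervals. In a scalar
example that meets the feasibility condition of~\cite{KK}, the adaptive gain
becomes infinite before $t_c$, so the bound cannot be dropped.
\end{enumerate}

Section~\ref{section_2} fixes the setting, Section~\ref{section_3} recalls the
controller and proves the theorem, Section~\ref{section4} gives the example,
and Section~\ref{section5} concludes.

\section{Preliminaries}
\label{section_2}
\subsection{Notations, Definitions and Lemmas}
The symbol $\norm{\cdot}$ denotes the Euclidean norm or the induced matrix
norm. For $p>0$, put $\pw{y}{p}=\norm{\bs y}^{p-1}\bs y$ and
$\pw{0}{p}=\bs 0$. This map is continuous, and it is the gradient of
$\norm{\bs y}^{p+1}/(p+1)$. As in~\cite{KK}, solutions are Filippov solutions.
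They are locally absolutely continuous, and relations involving derivatives
hold almost everywhere. We use the standard existence and continuation theorem.

\emph{Lemma 1 \cite[\S7]{Filippov}:} Let $\bs f$ be measurable and locally
bounded on a relatively open set $\Omega\subset[0,\infty)\times\R^N$. Then
$\dot{\bs\xi}=\bs f(t,\bs\xi)$ has a solution from each
$(0,\bs\xi_0)\in\Omega$, and every solution extends to a maximal one in
$\Omega$, defined on some interval $[0,T)$. If $T<\infty$, its graph is
contained in no compact subset of $\Omega$.

\subsection{Problem Statement}
The plant is
\begin{equation}
\label{EL}
\bs M(\bs q)\ddot{\bs q}+\bs C(\bs q,\dot{\bs q})\dot{\bs q}+\bs G(\bs q)
+\bs F(\dot{\bs q})+\bs d(t)=\sat(\bs w),
\end{equation}
where $\bs q\in\R^n$, all terms are measurable, and $\sat$ clips the $i$th
entry of the command $\bs w$ to $[-\ol u_i,\ol u_i]$, with $\ol u_i>0$. The
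following conditions are those of~\cite{KK}.

\emph{Property 1:} $\bs M$ is symmetric, and
$\ul M\bs I\le\bs M(\bs q)\le\ol M\bs I$ with $\ul M>0$.

\emph{Property 2:} $\norm{\bs C}\le\ol C\norm{\dot{\bs q}}$,
$\norm{\bs G}\le\ol G$ and $\norm{\bs F}\le\ol F\norm{\dot{\bs q}}$.

\emph{Assumption 1:} The disturbance $\bs d$ is bounded.

\emph{Assumption 2:} The reference $\bs q_r$ has bounded velocity and
acceleration.

Fix the positive design matrix $\bs\Gamma$ and a symmetric positive definite
matrix $\bs M_0$. Let $\bs e=\bs q-\bs q_r$ and
$\bs s=\dot{\bs e}+\bs\Gamma\bs e$. Then, for some constant $\ol\rho$,
\begin{equation}
\label{sm}
\dot{\bs s}=\bs M_0^{-1}\sat(\bs w)+\bs\rho,\qquad
\norm{\bs\rho}\le\ol\rho\rho_0,\qquad
\rho_0=\max\{1,\norm{\dot{\bs e}},\norm{\dot{\bs e}}^2\}.
\end{equation}
Indeed, \eqref{EL} gives
\[
\bs\rho=(\bs M^{-1}-\bs M_0^{-1})\sat(\bs w)
-\bs M^{-1}(\bs C\dot{\bs q}+\bs G+\bs F+\bs d)
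-\ddot{\bs q}_r+\bs\Gamma\dot{\bs e},
\]
and the conditions above bound this by a quadratic polynomial in
$\norm{\dot{\bs e}}$. Nothing else about the plant will be used. In
particular, we do not need the input-to-state stability that is also assumed
in~\cite{KK}. The objective is $\norm{\bs s(t)}<\varepsilon$ for all
$t\ge t_c$, where $\varepsilon,t_c>0$ are given.

\section{Main Result}
\label{section_3}
This section recalls the controller, shows that a solution can end only through
escape of the adaptive gain, and then excludes escape under the lower bound on
the saturation coefficient.

\subsection{Adaptive Multivariable Super-Twisting Control Policy}
Write $\sat(\bs w)=\tilde{\bs\Sigma}(\bs w)\bs w$, where the saturation
coefficient $\tilde{\bs\Sigma}$ is diagonal with entries
$\ol u_i/\max\{\ol u_i,|w_i|\}\in(0,1]$. With a filter constant $h>0$, put
\begin{equation}
\label{filter}
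h\dot{\bs\Sigma}+\bs\Sigma=\tilde{\bs\Sigma}(\bs w),\qquad
\bs\Sigma_1=\bs M_0^{-1}\bs\Sigma\bs M_0,\qquad
\bs\Sigma_M=\bs\Sigma_1\bs\Sigma_1^{\top}.
\end{equation}
We allow any diagonal initial value with $0<\bs\Sigma(0)\le\bs I$, which
includes the choice $\bs\Sigma(0)=\tilde{\bs\Sigma}(\bs w(0))$ of~\cite{KK}.
Solving~\eqref{filter} shows that $\bs\Sigma(t)$ is a weighted average of
$\bs\Sigma(0)$, with weight $\exp(-t/h)$, and of past values of
$\tilde{\bs\Sigma}$.

Let $\frac12<\alpha<1$, $\beta=2\alpha-1$ and
$\gamma_{10},\gamma_{20},\eta_1,\eta_2,\sigma_0>0$. The control
policy~\cite[(17)--(20)]{KK} is
\begin{align}
\bs w&=-\rho_0\bs M_0\bs\Sigma_1^{\top}\Bigl[\gamma_{10}\sigma^{\alpha}
\pw{s}{\alpha}+\bs z
+\frac{\dot\sigma}{\rho_0\sigma}\bs\Sigma_M^{-1}\bs s\Bigr],\label{w}\\
\dot{\bs z}&=\gamma_{20}\sigma^{2\alpha}\rho_0\bs\Sigma_M\pw{s}{\beta},
\qquad \bs z(0)=\bs 0,\label{z}\\
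\dot\sigma&=\frac{\rho_0\norm{\bs s}
(\eta_1+\eta_2\norm{\sigma\bs s}^{\alpha})}{g(t)-\norm{\bs s}}\,\sigma,
\qquad\sigma(0)=\sigma_0.\label{sigma}
\end{align}
The gain $\sigma$ is nondecreasing, so we omit the branch that~\cite{KK}
provides for $\sigma<\sigma_0$. The envelope is
\begin{equation}
\label{g}
g(t)=\frac{\varepsilon}{\nu(t)},\qquad
\nu(t)=\frac12\Bigl(1-\cos\frac{\pi\min\{t,t_c\}}{t_c}\Bigr).
\end{equation}
It decreases from $+\infty$ at $t_1^0=0$ to $\varepsilon$ at $t_c$. If
$\norm{\bs s}<g$ is violated, the envelope is reset: $t$ is replaced
in~\eqref{g} by $t-t_1^k$, where $t_1^k$ is the time of the $k$th violation.
A reset changes no state variable.

Before any reset, define the scaled sliding variable and the barrier margin by
\[
\bs y=\sigma\bs s,\qquad\phi=\varepsilon-\nu\norm{\bs s}\in(0,\varepsilon].
\]
The adaptation law~\eqref{sigma} then reads
\begin{equation}
\label{adapt}
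\phi\,\dot\sigma=\rho_0(\varepsilon-\phi)
(\eta_1+\eta_2\norm{\bs y}^{\alpha})\,\sigma.
\end{equation}
Let $\Omega$ be the set of all $(t,\bs e,\bs s,\bs z,\sigma,\bs\Sigma)$ with
$t\ge0$, $\phi>0$, $\sigma>0$ and diagonal $\bs\Sigma>0$. On $\Omega$, the
command $\bs w$ and the right-hand sides of the controller are continuous.
Hence Lemma~1 applies, the controller equations hold as written, and the bound
in~\eqref{sm} survives Filippov's convexification.

\emph{Assumption 3:} On each bounded time interval on which the solution is
defined, $\tilde{\bs\Sigma}(\bs w(t))\ge r\bs I$ for some $r>0$.

\emph{Remark 1:} Assumption~3 adds nothing to the setting of~\cite{KK}. There,
a single $r$ valid for all time is asserted after equation~(15). It is used in
Lemma~3 and Remark~2 of that paper to bound $\bs\Sigma^{-1}$ and $\bs w$, and
so enters the proof of the theorem through the constants $\omega_M$ and
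$\ol\rho_2$. We use it for the same two purposes. We list it as an assumption
because it does not follow from the positivity of $\tilde{\bs\Sigma}$; see
Section~\ref{section4}.

The next lemma does not use Assumption~3.

\emph{Lemma 2:} Under Assumptions 1--2, let a maximal solution in $\Omega$ be
defined on $[0,T)$ with $T<\infty$. Then $\rho_0$ and $\dot\phi$ are bounded,
and $\sigma(t)\to\infty$ as $t\to T$.

\emph{Proof:} The function $\bs s$ is bounded, since it is continuous on
$[0,T/2]$ and $\norm{\bs s}<g(T/2)$ afterwards. The linear equation
$\dot{\bs e}=\bs s-\bs\Gamma\bs e$ then bounds $\bs e$, $\dot{\bs e}$ and
$\rho_0$, and \eqref{sm} bounds $\dot{\bs s}$. As $\nu$ is Lipschitz,
$|\dot\phi|\le L$ for some $L$. By~\eqref{adapt},
$\dot\sigma/\sigma\ge\eta_1(\varepsilon/\phi-1)$, so
\begin{equation}
\label{log}
-\frac{d}{dt}\ln\phi\le\frac{L}{\phi}
\le\frac{L}{\varepsilon}\Bigl(1+\frac1{\eta_1}\frac{d}{dt}\ln\sigma\Bigr).
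\end{equation}
Suppose that $\sigma$ is bounded. Integrating~\eqref{log} shows that $\phi$ is
bounded away from zero. Also $\sigma\ge\sigma_0$,
$\exp(-T/h)\bs\Sigma(0)\le\bs\Sigma\le\bs I$, and $\bs z$ is bounded
by~\eqref{z}. The graph therefore lies in a compact subset of $\Omega$,
contrary to Lemma~1. Being nondecreasing, $\sigma$ tends to infinity.
\hfill$\square$

\subsection{Stability analysis}
\begin{theorem}
\label{main}
Consider system~\eqref{sm} under Assumptions 1--2 and the control policy
\eqref{filter}--\eqref{g}, with $\frac12<\alpha<1$, any positive gains and any
initial plant state. Every maximal solution has the following properties.
\begin{enumerate}
\item[(a)] It satisfies $\norm{\bs s(t)}<g(t)$ for as long as it exists. Thus
no reset occurs, and the only $t_1^k$ is $t_1^0=0$.
\item[(b)] It exists for all $t\ge0$ if and only if it satisfies Assumption~3.
\end{enumerate}
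In particular, under Assumption~3,
$\norm{\bs s(t)}<\varepsilon$ for all $t\ge t_c+t_1^k$.
\end{theorem}

\emph{Proof:} \emph{Part (a):} At a first contact with the envelope, the
solution would leave $\Omega$ in finite time. By Lemma~2, $\sigma$ would tend
to infinity there, whereas $\sigma$ is continuous wherever the solution exists.

\emph{Part (b):} By (a), the solution is a maximal solution in $\Omega$, on an
interval $[0,T)$. If $T=\infty$, then $\bs w$ is continuous on $[0,\infty)$,
so Assumption~3 holds.

Conversely, let Assumption~3 hold and suppose that $T<\infty$. All bounds below
are on $[0,T)$. By Lemma~2, $\rho_0$ and $\dot\phi$ are bounded. From
$\tilde{\bs\Sigma}\ge r\bs I$ we obtain $|w_i|\le\ol u_i/r$, so
$\tilde{\bs\rho}=\bs\rho+\bs M_0^{-1}(\tilde{\bs\Sigma}-\bs\Sigma)\bs w$ is
bounded. By the averaging property of~\eqref{filter}, $\bs\Sigma^{-1}$ is
bounded too, so $\bs\Sigma_M\ge\omega\bs I$ for some $\omega>0$.

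Insert~\eqref{w} into
$\dot{\bs s}=\bs M_0^{-1}\bs\Sigma\bs w+\tilde{\bs\rho}$. The last term
of~\eqref{w} contributes $-(\dot\sigma/\sigma)\bs s$, which cancels the term
$\dot\sigma\bs s$ in $\dot{\bs y}$. Since $2\alpha=1+\beta$, this leaves
\begin{equation}
\label{loop}
\dot{\bs y}=\sigma\bigl[\tilde{\bs\rho}
-\rho_0\bs\Sigma_M(\gamma_{10}\pw{y}{\alpha}+\bs z)\bigr],\qquad
\dot{\bs z}=\gamma_{20}\,\sigma\rho_0\bs\Sigma_M\pw{y}{\beta}.
\end{equation}
Now take
\begin{equation}
\label{W}
W=\frac{\norm{\bs y}^{2\alpha}}{2\alpha}
+\frac{\norm{\bs z}^2}{2\gamma_{20}}+\sigma\phi .
\end{equation}
The first term has gradient $\pw{y}{\beta}$ and $\bs\Sigma_M$ is symmetric, so
the two terms of $\dot W$ that contain $\bs z$ cancel. By~\eqref{loop},
\eqref{adapt} and $\rho_0\ge1$, there are constants $c_1,c_2>0$ such that
\begin{align}
\frac{\dot W}{\sigma}
&=-\gamma_{10}\rho_0(\pw{y}{\beta})^{\top}\bs\Sigma_M\pw{y}{\alpha}
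+\tilde{\bs\rho}^{\top}\pw{y}{\beta}
+\rho_0(\varepsilon-\phi)(\eta_1+\eta_2\norm{\bs y}^{\alpha})+\dot\phi
\nonumber\\
&\le-\gamma_{10}\omega\norm{\bs y}^{\alpha+\beta}
+c_1\bigl(1+\norm{\bs y}^{\alpha}+\norm{\bs y}^{\beta}\bigr)\le c_2 .
\label{Wdot}
\end{align}
The last step holds because $\alpha+\beta$ exceeds both $\alpha$ and $\beta$.
Young's inequality $\norm{\bs y}\le1+\norm{\bs y}^{2\alpha}/(2\alpha)$ and
$\nu\le1$ give
\begin{equation}
\label{sigmaW}
\varepsilon\sigma=\sigma\phi+\nu\norm{\bs y}\le W+1 .
\end{equation}
Hence $\dot W\le(c_2/\varepsilon)(W+1)$. By Gr\"onwall's inequality $W$ is
bounded, and by~\eqref{sigmaW} so is $\sigma$. This contradicts Lemma~2, so
$T=\infty$. The final assertion follows from (a), since $g(t)=\varepsilon$ for
$t\ge t_c$. \hfill$\square$

\emph{Remark 2:} Theorem~\ref{main} contains~\cite[Theorem~3.1]{KK}, read with
the standing bound $r$ of that paper. That theorem also assumes
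$\gamma_{10}>\beta\sqrt{\gamma_{20}/\alpha}$ and the feasibility
condition~\eqref{feas} below. The gain inequality serves in~\cite{KK} to make
a quadratic form definite. It is unnecessary here because $W$ does not have to
decrease; it only has to stay finite.

\emph{Remark 3:} A reset can still be forced from outside, for example by a
jump of the reference, which Assumption~2 excludes but which occurs in the
experiments of~\cite{KK}. The proofs use nothing about the starting values
beyond $\nu=0$, $\sigma>0$ and $0<\bs\Sigma\le\bs I$. They therefore apply
from any such instant $t_1^k$. Under Assumption~3 they give
$\norm{\bs s(t)}<\varepsilon$ for $t\ge t_c+t_1^k$, up to the next jump.

\emph{Remark 4:} The argument also supplies two steps that are left implicit
in~\cite{KK}. The passage from $\dot\sigma/\sigma\to\infty$ to
$\sigma\to\infty$ at the barrier needs a rate, which~\eqref{log} provides.
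Moreover, \eqref{sigma} is superlinear in $\sigma$, so the gain might escape
strictly inside the envelope. Under Assumption~3 this is excluded by
\eqref{Wdot}--\eqref{sigmaW}.

\section{Results and Discussion}
\label{section4}
This section is not needed for the proof. It shows that Assumption~3 cannot be
replaced by the feasibility condition~\cite[(9)]{KK}, which is
\begin{equation}
\label{feas}
u^*\ge\frac{s^*}{\ul m\,t_c}+\frac{\ol\rho}{\ul m}\sup_t\rho_0,\qquad
\norm{\bs s(0)}\le s^*=\eta\,\ul m\,t_c\,u^*,
\end{equation}
where $u^*=\min_i\ol u_i$, $\ul m=1/\ol M$ and $0<\eta<1$. We read $\ol\rho$
as any constant for which~\eqref{sm} holds. (The explicit value given
in~\cite{KK} is at least $3\ul m u^*$, and with that value \eqref{feas} is
never satisfied.)

\emph{Example:} Take the scalar plant $\ddot q+\dot q=\sat(w)$, whose velocity
dynamics are input-to-state stable, with
\[
\ol u=\ol M=M_0=\Gamma=t_c=1,\qquad q_r=0,\qquad\varepsilon=0.1,\qquad
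q(0)=0.9,\qquad\dot q(0)=0 .
\]
Properties 1--2 and Assumptions 1--2 hold. Here $s=\dot q+q$ and
$\dot s=\sat(w)$, so $\rho=0$. Also $|\dot q|\le1$, so $\rho_0=1$. Thus
\eqref{feas} holds with $\ol\rho=0.1$ and $\eta=0.9$.

However, $s(t)\ge0.9-t$. A solution defined at $t=1/2$ would have
$s(1/2)\ge0.4>0.2=g(1/2)$, contrary to Theorem~\ref{main}(a). So for every
choice of positive gains, every maximal solution ends at some $T\le1/2$. By
Lemma~2, $\sigma\to\infty$ there, and resetting the envelope does not continue
the solution. By Theorem~\ref{main}(b), Assumption~3 fails.

The reason is that \eqref{feas} provides enough torque to reach zero by $t_c$,
while the envelope demands $\norm{\bs s}<2\varepsilon$ already at $t_c/2$.
This conflict between a fixed envelope and a hard input bound is well known in
funnel control~\cite{BIR}, and Berger~\cite{Berger} resolves it by widening the
envelope during saturation. The example concerns the adaptation law in the
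theorem of~\cite{KK}. It says nothing about the dead-zone variant
in~\cite[Remark~5]{KK}, which also resets $\sigma$.

\section{Conclusion}
\label{section5}
Under the lower bound on the saturation coefficient used by Kashyap and
Keshavan, their prescribed-time theorem follows from two facts. A solution can
end or reach the envelope only if the adaptive gain escapes, and the
function~\eqref{W} dominates the gain and stays finite. The argument holds for
all positive gains. The lower bound, required on bounded time intervals, is
also necessary. As in~\cite{KK}, it is a condition on the trajectory, and this
study does not give a condition on the plant data that guarantees it.

\end{document}
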